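# A SHARP DISCREPANCY CRITERION FOR REMOVING THE HALPERN ANCHOR IN LINEAR AND ODD MULTIPLE-SETS SPLIT INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abass solves the multiple-sets split monotone variational inclusion problem by averaging forward-backward maps with time-dependent weights and adding a Halpern anchor. We determine how irregular the weights may be when the anchor is removed or has summable coefficients, for linear or, more generally, odd operators and a constant step size. Let $K$ be nondecreasing, let the weights be bounded away from zero, and let their partial sums deviate from a linear function of $n$ by $O(K(n))$. These conditions guarantee strong convergence if and only if
$$\sum_{n\ge2}\frac{1}{n\,(\log n)\,K(n)}=\infty .$$
Thus a deviation of order $\log\log n$ is harmless, while one of order $(\log\log n)^{1+\epsilon}$ can destroy strong convergence, even for two linear skew-adjoint operators. The same criterion holds for quasi-periodic products of odd averaged mappings. In particular, Sakai's theorem on quasi-periodic products of projections does not extend to linear resolvents.

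**MSC:** 47H05; 47H09; 47J25; 47A05.

**Keywords:** Multiple-sets split inclusion problem, Halpern method, weak and strong convergence, discrepancy, Rudin-Shapiro sequence.

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces and $F:H_1\to H_2$ a bounded linear operator. Let $A_i$ and $B_j$ be maximal monotone, and $f_i$ and $g_j$ inverse strongly monotone, on $H_1$ and $H_2$ respectively. The Multiple-Sets Split Monotone Variational Inclusion Problem (MSSMVIP) asks for $x\in H_1$ with
$$0\in (A_i+f_i)x\quad(1\le i\le N),\qquad 0\in (B_j+g_j)Fx\quad(1\le j\le M).\tag{1}$$
We write $\Omega$ for its solution set. It contains the multiple-sets split feasibility problem of Censor et al. [8] and the split monotone variational inclusion of Moudafi [15].

Abass [1] proposed to average the forward-backward maps of (1) with weights $\alpha_{n,i}$ and $\beta_{n,j}$, which may vary arbitrarily above a positive lower bound, and then to move towards an anchor $u$ with coefficient $\phi_n$. His strong convergence theorem assumes $\sum\phi_n=\infty$. For general nonlinear operators this assumption cannot be dropped, because averaged projections may converge only weakly [5, 11]. See [7] for a related example.

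The experiments in [1], however, use affine operators and constant weights. For consistent problems of this type and a constant step size, no anchor is needed. Indeed, Baillon, Bruck and Reich [3] proved that the iterates of an odd averaged mapping converge in norm. Their theorem also covers periodic weights, and it contains Halperin's theorem [10] on cyclic products of orthogonal projections. We ask how much of the freedom in the weights of [1] can be kept without the anchor.

For orthogonal projections onto finitely many subspaces, much is known. Products converge weakly in any order [2], and can fail to converge in norm for three subspaces [12, 13]. Sakai [17] proved norm convergence for every *quasi-periodic* order, that is, whenever each index occurs in every block of some fixed length. See [14] for more general orders. These positive norm convergence results concern self-adjoint maps. For general linear or odd averaged mappings, without compactness or regularity assumptions, we know of no earlier result that decides the quasi-periodic case.

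Call a nondecreasing function $K:[1,\infty)\to[1,\infty)$ a *gauge*. A sequence $\{w_n\}\subset\mathbb R^q$ has *discrepancy $O(K)$* if, for some $\bar w\in\mathbb R^q$,
$$\Big\|\sum_{m=1}^n(w_m-\bar w)\Big\|=O(K(n)).$$
For an order $i(1),i(2),\dots$ in $\{1,\dots,q\}$, we apply this definition to the corresponding unit vectors. The answer to our question is the condition
$$\sum_{n\ge 2}\frac1{n\,(\log n)\,K(n)}=\infty.\tag{2}$$

**Remark 1.** *Our results are the following.*

1. *If (2) holds, the operators are odd and the step size is a constant in $(0,\|F\|^{-2})$, then weights that are bounded below and have discrepancy $O(K)$ give strong convergence with no anchor or a summable one. Quasi-periodic products of odd averaged mappings with discrepancy $O(K)$ also converge strongly. This extends the results of [3, 10] quoted above to aperiodic schedules.*

2. *If (2) fails, both conclusions fail for the resolvents of two linear skew-adjoint operators. The weights can be chosen to tend to $1/2$, and the order can be chosen with no index occurring three times in a row.*

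3. *A restriction on the step size is necessary. For a suitable admissible regularizing sequence, the self-adaptive step of [1] with a summable anchor gives only weak convergence on a linear problem with $N=M=1$.*

Section 2 collects the tools. Section 3 states the criterion and proves its sufficiency, and Section 4 constructs the examples that prove its necessity.

## 2 Preliminaries

Throughout, $H$ is a real Hilbert space, and $\to$ and $\rightharpoonup$ stand for norm and weak convergence. A mapping $G:H\to H$ is *$\sigma$-inverse strongly monotone* ($\sigma$-ism) if $\langle Gx-Gy,x-y\rangle\ge\sigma\|Gx-Gy\|^2$ for all $x,y$. It is *odd* if $G(-x)=-Gx$. It is *averaged* if it equals $(1-\theta)I+\theta T$ with $T$ nonexpansive and $\theta\in(0,1)$. We write $J^A_\lambda=(I+\lambda A)^{-1}$.

A skew-adjoint operator, bounded or not, is maximal monotone. It remains skew-adjoint when a bounded skew-adjoint operator is added to it.

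**Lemma 1.** [4]

*(i) $T$ is nonexpansive if and only if $I-T$ is $\frac12$-ism. In that case $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.*

*(ii) If $A$ is maximal monotone, then $J_\lambda^A$ and $I-J^A_\lambda$ are $1$-ism. If also $f$ is $\sigma$-ism and $0<\lambda\le2\sigma$, then $J^A_\lambda(I-\lambda f)$ is nonexpansive and its fixed points are the zeros of $A+f$.*

*(iii) Let $Z\subset H$ be nonempty. If $\|x_n-z\|$ is nonincreasing for each $z\in Z$ and all weak cluster points of $\{x_n\}$ lie in $Z$, then $\{x_n\}$ converges weakly to a point of $Z$.*

The next inequality is the usual way of exploiting oddness; compare [3, 6].

**Lemma 2.** *If $G$ is odd and monotone, then $|\langle Gx,y\rangle+\langle Gy,x\rangle|\le\langle Gx,x\rangle+\langle Gy,y\rangle$.*

**Proof.** Apply monotonicity to the pairs $(x,y)$ and $(x,-y)$. ∎

**Lemma 3.** *Let $K$ be a gauge, and let $\tau_k\uparrow\infty$ with $\log\tau_{k+1}/\log\tau_k\to\kappa\in(1,\infty)$. Then (2) holds if and only if $\sum_k1/K(\tau_k)=\infty$.*

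**Proof.** The sum of $1/(n\log n)$ over $\tau_k\le n<\tau_{k+1}$ tends to $\log\kappa$, and $K$ is monotone. ∎

**Lemma 4.** *Let $\mathcal T_n$ be nonexpansive and $Z$ closed. Suppose that, for all $m$ and $x$, the sequence $\mathcal T_n\cdots\mathcal T_mx$ converges strongly to a point of $Z$. If $\sum\|x_{n+1}-\mathcal T_nx_n\|<\infty$, then $\{x_n\}$ converges strongly to a point of $Z$.*

**Proof.** We have $\|x_{n+1}-\mathcal T_n\cdots\mathcal T_mx_m\|\le\sum_{l\ge m}\|x_{l+1}-\mathcal T_lx_l\|$. Hence $\{x_n\}$ is Cauchy and its limit has distance zero from $Z$. ∎

We use summation by parts in the form
$$\sum_{n=a}^{b-1}s_nY_n=\Sigma_bY_b-\sum_{n=a}^{b-1}\Sigma_{n+1}(Y_{n+1}-Y_n),\qquad \Sigma_n=\sum_{l=a}^{n-1}s_l.\tag{3}$$

## 3 Main Results

Put $T_i=J^{A_i}_\lambda(I-\lambda f_i)$ and $T_j'=J_\lambda^{B_j}(I-\lambda g_j)$.

**Assumption 1.**

1. *The $A_i,B_j$ are maximal monotone, the $f_i,g_j$ are $\sigma$-ism, $0<\lambda\le2\sigma$, and $F\ne0$.*
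2. *For some $x^*\in\Omega$, all the maps $x\mapsto T_i(x^*+x)-x^*$ and $y\mapsto T'_j(Fx^*+y)-Fx^*$ are odd.*
3. *The weights $\alpha_{n,i},\beta_{n,j}$ have a positive lower bound, and $\sum_i\alpha_{n,i}=\sum_j\beta_{n,j}=1$.*
4. *$\gamma\in(0,1)$, $\phi_n\in[0,1)$ and $\sum\phi_n<\infty$.*

Item 2 holds when all the operators are odd, and also when they are affine and $\Omega\neq\emptyset$.

**Algorithm 1.** The method of [1] with constant relaxation $\gamma$ and a summable anchor. Choose $u,x_1\in H_1$.

Step 1: $\displaystyle\bar u_n=\sum_{i=1}^N\alpha_{n,i}\big(\gamma x_n+(1-\gamma)T_ix_n\big)$.

Step 2: $\displaystyle r_n=\sum_{j=1}^M\beta_{n,j}T_j'F\bar u_n-F\bar u_n$ and $t_n=\bar u_n+\xi_nF^*r_n$.

Step 3: $x_{n+1}=\phi_nu+(1-\phi_n)t_n$.

By a *constant step* we mean $\xi_n=\xi\in(0,\|F\|^{-2})$. The *self-adaptive step* of [1] is
$$\xi_n=\mu_n\frac{\|r_n\|^2}{\|F^*r_n\|^2+\eta_n},\tag{4}$$
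where $\mu_n\in(0,1)$ and $\{\eta_n\}$ is positive and bounded.

We first study a scheme that covers both averages and products. Let $G_1,\dots,G_q:H\to H$ be odd and $\frac12$-ism, and let
$$z_{n+1}=z_n-\sum_{i=1}^qw_{n,i}G_iz_n.\tag{5}$$
We call the weights *admissible* if there are $\rho>0$, $\theta<1$ and $p\in\mathbb N$ with the following properties:

- each $w_{n,i}$ is either $0$ or at least $\rho$;
- $\sum_iw_{n,i}\le\theta$ for every $n$;
- each index $i$ has a nonzero weight in every block of $p$ consecutive steps.

**Lemma 5.** *For admissible weights, $\|z_n\|$ is nonincreasing and $\{z_n\}$ converges weakly to a common zero of the $G_i$. Moreover, there are numbers $e_n\ge0$ and vectors $v_{n,i}$ such that $w_{n,i}G_iz_n=w_{n,i}v_{n,i}$ and*
$$\sum_ne_n\le C\|z_1\|^2,\qquad \|z_{n+1}-z_n\|^2+\|v_{n,i}\|^2+\|G_iz_n\|^2\le Ce_n,\tag{6}$$
$$|\langle v_{n,i},z_m\rangle+\langle v_{m,i},z_n\rangle|\le C(e_n+e_m).\tag{7}$$
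*The constant $C$ depends only on $\rho,\theta,p$.*

**Proof.** Since $G_i0=0$, we have $\|G_iz\|^2\le2\langle G_iz,z\rangle$. Put $d_n=\sum_iw_{n,i}\langle G_iz_n,z_n\rangle$. The Cauchy-Schwarz inequality gives $\|z_{n+1}-z_n\|^2\le2\theta d_n$, so
$$\|z_n\|^2-\|z_{n+1}\|^2=2d_n-\|z_{n+1}-z_n\|^2\ge2(1-\theta)d_n.$$
Hence $e_n=d_n+\dots+d_{n+p-1}$ satisfies the first bound in (6).

Fix $i$. Let $n'$ be the first index $n'\ge n$ with $w_{n',i}>0$, and put $v_{n,i}=G_iz_{n'}$. Since $n'<n+p$,
$$\langle v_{n,i},z_{n'}\rangle\le e_n/\rho,\qquad\|v_{n,i}\|^2\le2e_n/\rho,\qquad\|z_{n'}-z_n\|^2\le2pe_n.$$
As $G_i$ is $2$-Lipschitz, the rest of (6) follows. Lemma 2 gives
$$|\langle v_{n,i},z_{m'}\rangle+\langle v_{m,i},z_{n'}\rangle|\le(e_n+e_m)/\rho.$$
Replacing $z_{m'},z_{n'}$ by $z_m,z_n$ changes the left side by at most $C\sqrt{e_ne_m}$. This proves (7).

Finally, each step of (5) is a nonexpansive map that fixes the common zeros, and $G_iz_n\to0$. Weak convergence follows from Lemma 1(i) and (iii). ∎

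For a single odd nonexpansive map, the correlations $\langle z_n,z_{n+k}\rangle$ are almost independent of $n$; see [3, 6]. The next lemma measures how far varying weights can change them.

**Lemma 6.** *Let the weights be admissible with discrepancy $O(K)$. There is a constant $C$ such that, for all positive integers $a<b$ and $k$,*
$$|\langle z_b,z_{b+k}\rangle-\langle z_a,z_{a+k}\rangle|\le CK(b+k)\sum_{n=a}^{b+k}e_n+Ck\sqrt{e_b}.\tag{8}$$

**Proof.** Put $W_i(n,m)=\langle v_{n,i},z_m\rangle$. By (7) and (6),
$$W_i(n,m)=-W_i(m,n)+O(e_n+e_m),\qquad W_i(n,m+1)=W_i(n,m)+O(e_n+e_m).$$
Pass successively from $W_i(n+1,m+1)$ to $-W_i(m+1,n+1)$, $-W_i(m+1,n)$, $W_i(n,m+1)$ and $W_i(n,m)$. This gives
$$|W_i(n+1,m+1)-W_i(n,m)|\le C(e_n+e_{n+1}+e_m+e_{m+1}).\tag{9}$$
Expanding (5) and using (6) and (7), we also get
$$\langle z_{n+1},z_{m+1}\rangle-\langle z_n,z_m\rangle=\sum_i(w_{m,i}-w_{n,i})W_i(n,m)+O(e_n+e_m).$$
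Set $m=n+k$, sum over $a\le n<b$, and apply (3) with $s_n=w_{n+k,i}-w_{n,i}$ and $Y_n=W_i(n,n+k)$. For $n\le b$, the partial sum
$$\Sigma_n=\sum_{l=n}^{n+k-1}w_{l,i}-\sum_{l=a}^{a+k-1}w_{l,i}$$
is bounded in absolute value both by $k$ and by $CK(b+k)$. For the boundary term use the first bound and $|Y_b|\le C\sqrt{e_b}$. For the other terms use the second bound and (9). ∎

**Theorem 1.** *Let $G_1,\dots,G_q$ be odd and $\frac12$-ism, and let the gauge $K$ satisfy (2). If the weights are admissible with discrepancy $O(K)$, then the sequence (5) converges strongly to a common zero of the $G_i$.*

**Proof.** By Lemma 5, $z_n\rightharpoonup z^*$ and $\|z_n\|^2$ has a limit. Suppose that the convergence is not strong. Then this limit equals $\|z^*\|^2+4\delta$ for some $\delta>0$.

By (5)-(7), for $n_0<a$ and any $m$,
$$|\langle z_a-z_{n_0},z_m\rangle|\le\sum_{n=n_0}^{a-1}\sum_iw_{n,i}|\langle v_{n,i},z_m\rangle|\le C\sum_{n\ge n_0}e_n+Ca(\sqrt{e_m}+e_m),\tag{10}$$
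where $C$ does not depend on $n_0,a,m$. Fix $n_0$ so that the first term on the right is at most $\delta$ and $\langle z_{n_0},z^*\rangle\le\|z^*\|^2+\delta$. Now let $a\to\infty$.

Since $\{e_n\}$ is summable, we can choose $m\in[a^2,2a^2)$ with $e_m=o(a^{-2})$. Put $k=m-a$. Then (10) and $z_m\rightharpoonup z^*$ give
$$\langle z_a,z_{a+k}\rangle\le\|z^*\|^2+2\delta+o(1).\tag{11}$$

Next, the average of $k^2e_b+k\sum_{n=b}^{b+k-1}e_n$ over $b\in[a^4,2a^4)$ is at most $8\sum_{n\ge a^4}e_n=o(1)$. Choose $b$ for which this quantity is at most its average. Then $k\sqrt{e_b}=o(1)$. Also $\|z_{b+k}-z_b\|=o(1)$, by (6) and the Cauchy-Schwarz inequality. Hence
$$\langle z_b,z_{b+k}\rangle=\|z^*\|^2+4\delta+o(1).\tag{12}$$

For large $a$ we have $b+k<a^5$, so (8), (11) and (12) yield
$$\sum_{a\le n<a^5}e_n\ge\frac{\delta}{CK(a^5)}.$$
Take $a=2^{5^j}$ and sum over all large $j$. We obtain $\sum_j1/K(2^{5^j})<\infty$, which contradicts (2) by Lemma 3. ∎

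**Theorem 2.** *For a gauge $K$, the following statements are equivalent.*

*(a) Condition (2) holds.*

*(b) Whenever Assumption 1 holds and both weight sequences have discrepancy $O(K)$, Algorithm 1 with a constant step converges strongly to a point of $\Omega$.*

*(c) For every finite family $\{P_i\}$ of odd averaged mappings of a real Hilbert space, every quasi-periodic order $i(n)$ with discrepancy $O(K)$ and every $x$, the sequence $P_{i(n)}\cdots P_{i(1)}x$ converges strongly.*

*The equivalence remains true if (b) and (c) are restricted to linear operators.*

**Proof.** Assume (a). To prove (b), translate the two spaces by $x^*$ and $Fx^*$, so that all $T_i,T_j'$ are odd. The maps
$$G_i=I-T_i,\qquad G_{N+j}=\|F\|^{-2}F^*(I-T_j')F$$
are odd and $\frac12$-ism. Their common zero set is $\Omega$, because
$$\|F\|^2\langle G_{N+j}x,x\rangle\ge\tfrac12\|(I-T_j')Fx\|^2.$$
Step 1 is a step of (5) with weights $(1-\gamma)\alpha_{n,i}$ on the $G_i$. Step 2 is a step of (5) with weights $\xi\|F\|^2\beta_{n,j}$ on the $G_{N+j}$. The interlaced weights are admissible with $p=2$ and have discrepancy $O(K)$.

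Let $\mathcal T_n$ be the nonexpansive map $x_n\mapsto t_n$. Condition (2) is preserved when $K$ is replaced by $K(\cdot+m)$. Thus Theorem 1 shows that $\mathcal T_n\cdots\mathcal T_mx$ always converges strongly to a point of $\Omega$. Since $\|\mathcal T_nx\|\le\|x\|$, the sequence $\{x_n\}$ is bounded and $\|x_{n+1}-\mathcal T_nx_n\|=O(\phi_n)$. Lemma 4 gives (b).

To prove (c), write $P_i=I-\theta G_i$ with a common $\theta<1$ and with $G_i$ odd and $\frac12$-ism, and apply Theorem 1.

If (a) fails, Cases 1 and 2 of Example 1 below are linear counterexamples to (b) and (c). ∎

**Corollary 1.** *Products of two odd averaged mappings converge strongly when taken in a Sturmian order or in the Thue-Morse order.*

**Proof.** These orders are quasi-periodic and have bounded discrepancy. ∎

**Remark 2.** The limit in (b) need not be $P_\Omega u$. Also, Theorem 2 classifies bounds on the discrepancy, not individual weight sequences. For instance, admissible weights that differ from those of Theorem 1 by a square-summable sequence still give strong convergence, by (6) and Lemma 4.

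## 4 Examples

Let $\mathbb H\cong\mathbb R^4$ be the quaternions, with imaginary units $\mathbf i,\mathbf j,\mathbf{ij}$. We work in the real Hilbert space $H=L^2(\mathbb R;\mathbb H^2)$. The derivative $\partial=d/ds$, defined on the Sobolev space $H^1(\mathbb R;\mathbb H^2)$, is skew-adjoint and injective. We write $(S_af)(s)=f(s-a)$.

**Example 1.** *Let $K$ be a gauge for which (2) fails, and let $\{\phi_n\}\subset[0,1)$ be summable. In each case below there are linear skew-adjoint operators $L_1,L_2$ on $H$, whose only common zero is $0$, and a starting point whose iterates converge to $0$ weakly but not strongly. In Cases 1 and 3 we take $H_1=H_2=H$, $F=I$, $f_i=g_j=0$, $\lambda=1$, $\gamma=\frac12$ and $u=0$.*

**Case 1.** *Algorithm 1 with any step size, $N=2$, $M=1$, $A_i=L_i$, $B_1=0$, and suitable weights $\alpha_{n,i}\in[\frac13,\frac23]$ satisfying $\alpha_{n,i}\to\frac12$ and $|\sum_{m\le n}(\alpha_{m,i}-\frac12)|\le K(n)$.*

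**Case 2.** *Products of $(I+L_1)^{-1}$ and $(I+L_2)^{-1}$ in a suitable order with discrepancy $O(K)$, in which no index occurs three times in a row.*

**Case 3.** *Algorithm 1 with $N=M=1$, $A_1=L_1$, $B_1=L_2$, and the self-adaptive step (4) with $\mu_n=0.9$ and suitable $\eta_n\in(0,2)$.*

As in [11, 12, 13], the orbit passes through infinitely many stages with summable losses of norm. Here it is a pulse travelling to the right, which survives only if it keeps widening. After a unitary change of variables built from the Golay-Rudin-Shapiro recursion [9, 16], a pulse of width $\tau$ looks like a signed train of about $\tau^{1/2}$ pulses. Oscillating weights then erase the signs, much as in the demodulation of a spread-spectrum signal. The cost of erasing them does not depend on the length of the train. The width is therefore raised to the power $3/2$ at each stage, and only about $\log\log n$ stages are needed up to time $n$.

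We first carry this out in continuous time. Put $\tau_k=2^{\lceil(3/2)^k\rceil}$, so that $\tau_{k+1}\le2\tau_k^{3/2}$.

**Lemma 7.** *Let (2) fail. There are numbers $\varepsilon_k>0$ with $\sum_k\tau_{k+1}\varepsilon_k^2<\infty$ such that the following holds for every sufficiently large $k_0$. Put $n_{k_0}=1$ and $n_{k+1}=n_k+6\tau_{k+1}$. There exist a bounded skew-adjoint operator $V$, numbers $b_n\in[-\frac13,\frac13]$, and Lipschitz curves $y_k:[n_k,n_{k+1}]\to H$ $(k\ge k_0)$ with values in the domain of $\partial$, such that:*

*(i) $b_n\to0$, $b_{2n-1}=b_{2n}$, and $|b_1+\dots+b_n|\le2K(n)$;*

*(ii) $y_k'(t)=-(\partial-b_nV)y_k(t)$ for $n_k\le n<n_{k+1}$ and almost every $t\in(n,n+1)$;*

*(iii) $\|\partial y_k(t)\|+\|Vy_k(t)\|\le\varepsilon_k$ for all $t$;*

*(iv) $1-2\tau_k^{-1/8}\le\|y_k(n_k)\|\le1$ and $\|y_k(n_{k+1})-y_{k+1}(n_{k+1})\|\le4\tau_k^{-1/8}$.*

**Proof.** *Step 1: parameters.* Let $\ell_k$ be the largest power of two not exceeding $\min\{K(\tau_k),2^k\}$. By Lemma 3, $\sum1/\ell_k<\infty$. We can therefore choose $c_k\in(0,\frac13]$ with
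$$c_k\to0,\qquad\sum_k\frac1{c_k^2\ell_k}<\infty.\tag{13}$$
Take $k_0$ so large that $4\ell_k\le\tau_k^{3/4}$ for $k\ge k_0$. When $k$ is fixed, we write $\tau=\tau_k$, $\tau'=\tau_{k+1}$, $\nu=\tau'/\tau$ and $\ell=\ell_k$. The constants $C$ in this proof are absolute.

*Step 2: pulses and the change of variables.* Let $\chi_\tau=(2\tau)^{-1/2}\mathbf 1_{[0,\tau]}$ and
$$h_\tau(s)=(2\tau)^{-1/2}\min\Big\{1,\ \big(\tau^{-3/4}\operatorname{dist}(s,\mathbb R\setminus[0,\tau])-1\big)_+\Big\}.$$
Then $h_\tau$ is Lipschitz and supported in $[4\ell,\tau]$, and
$$0\le h_\tau\le\chi_\tau,\qquad\|h_\tau-\chi_\tau\|_2^2\le2\tau^{-1/4},\qquad\|h_\tau'\|_2^2\le\tau^{-7/4}.\tag{14}$$

Define unitary operators on $H$ by
$$R_a(f,g)=2^{-1/2}(f+S_ag,\ f-S_ag),\qquad U_1=I,\qquad U_{2a}=R_aU_a\quad(a=1,2,4,\dots).$$
They commute with translations and with $\partial$. The operator $U_a$ is a finite sum of constant matrices times translations $S_r$ with $0\le r<a$. Its inverse has the same form with $-a<r\le0$. Hence
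$$\psi_\tau=U_\tau^{-1}(h_\tau,h_\tau)$$
is supported in $[-\tau,\tau]$.

Induction on the number of factors shows that each component of $R_{\tau'/2}\cdots R_{2\tau}R_\tau(h_\tau,h_\tau)$ has the form $\nu^{-1/2}\sum_{l=0}^{\nu-1}\pm S_{l\tau}h_\tau$. Applying $R_{\tau'}$, we find signs $\epsilon_l\in\{\pm1\}$ such that
$$\Psi:=U_{2\tau'}\psi_\tau=\frac1{\sqrt{2\nu}}\Big(\sum_{l=0}^{\nu-1}\epsilon_l\,(1,1)\,S_{l\tau}h_\tau+\sum_{l=\nu}^{2\nu-1}\epsilon_l\,(1,-1)\,S_{l\tau}h_\tau\Big).\tag{15}$$
The summands have disjoint supports in $[0,2\tau']$, so
$$\|\Psi\|_\infty^2\le\frac1{2\tau'},\qquad\|\Psi'\|^2\le2\tau^{-7/4}.\tag{16}$$
Let $\widetilde\Psi$ be the right side of (15) with every $\epsilon_l$ replaced by $1$. Then
$$\widetilde\Psi=R_{\tau'}(\tilde h,\tilde h),\qquad\tilde h=\nu^{-1/2}\sum_{l=0}^{\nu-1}S_{l\tau}h_\tau,\qquad\|\tilde h-\chi_{\tau'}\|_2=\|h_\tau-\chi_\tau\|_2.\tag{17}$$

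*Step 3: the operator $V$.* Put $s_k=n_k+4\tau'$ and $\Delta_d=[s_k+(d-1)\ell,\ s_k+d\ell)$ for $d=1,2,3,4$. Let $Q_k$ be left multiplication by the function that takes the values
$$\frac\pi{2\ell}\mathbf i,\qquad\frac\pi{2\ell}\mathbf j,\qquad-\frac\pi{2\ell}\mathbf i,\qquad-\frac\pi{2\ell}\mathbf j$$
on $\Delta_1,\Delta_2,\Delta_3,\Delta_4$ respectively, and vanishes elsewhere. The operator
$$V_k=c_k^{-1}U_{2\tau'}^{-1}Q_kU_{2\tau'}$$
is skew-adjoint, with norm $\pi/(2c_k\ell_k)$. It satisfies $V_k=\mathbf 1_{I_k}V_k\mathbf 1_{I_k}$, where
$$I_k=[n_k+2\tau_{k+1},\ n_k+5\tau_{k+1}].$$
These intervals are disjoint and the norms are bounded by (13). Therefore the strongly convergent sum $V=\sum_{k\ge k_0}V_k$ is bounded and skew-adjoint.

*Step 4: the numbers $b_n$.* For $0\le l<2\nu$ put $E_l=[s_k-(l+1)\tau,\ s_k-l\tau)$. If $\epsilon_l=-1$, divide $E_l$ into consecutive intervals of length $2\ell$, and let the function $\omega_k$ take the values $1,-1,1,-1,\dots$ on them. Let $\omega_k$ vanish everywhere else. For $n_k\le n<n_{k+1}$ put $b_n=c_k\omega_k(n)$.

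All the $n_k$ and all jump points of $\omega_k$ are odd integers. Hence $b_n=c_k\omega_k(t)$ on $[n,n+1)$, and $b_{2n-1}=b_{2n}$. Since $4\ell$ divides $\tau$, the integral of $\omega_k$ over each $E_l$ is zero. For $n_k\le n<n_{k+1}$, the sum $b_1+\dots+b_n$ is therefore at most $2\ell_k\le2K(\tau_k)$ in absolute value. It vanishes unless $n\ge n_k+2\tau'\ge\tau_k$. This proves (i).

*Step 5: erasing the signs.* Define
$$\vartheta_d(t,s)=\frac\pi{2\ell}\int_{\Delta_d\cap(-\infty,s]}\omega_k(t-s+r)\,dr,\qquad Z=e^{-\vartheta_4\mathbf j}\,e^{-\vartheta_3\mathbf i}\,e^{\vartheta_2\mathbf j}\,e^{\vartheta_1\mathbf i},$$
and put
$$v(t,s)=Z(t,s)\Psi(s-t).$$
The function $Z$ takes values in the unit quaternions, is $(C/\ell)$-Lipschitz, and equals $1$ for $s\le s_k$. Almost everywhere,
$$(\partial_t+\partial_s)\vartheta_d=\frac\pi{2\ell}\,\omega_k(t)\mathbf 1_{\Delta_d}(s).$$
For $s\in\Delta_d$, the angles $\vartheta_{d'}$ with $d'>d$ vanish. Consequently $t\mapsto v(t)=v(t,\cdot)$ is a Lipschitz curve in $H$, with values in the domain of $\partial$, and
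$$v'(t)=-\partial v(t)+\omega_k(t)Q_kv(t)\quad\text{for almost every }t.\tag{18}$$

We claim that
$$v(t,s)=\widetilde\Psi(s-t)\qquad\text{for }s\ge s_k+4\ell.\tag{19}$$
Both sides vanish unless $s-t\in[l\tau+4\ell,(l+1)\tau]$ for some $0\le l<2\nu$. In that case the arguments of $\omega_k$ in all four integrals lie in the closure of $E_l$, and we must show that $Z=\epsilon_l$.

If $\epsilon_l=1$, all four angles vanish and $Z=1$.

If $\epsilon_l=-1$, then within $E_l$ the function $\omega_k$ changes sign under translation by $2\ell$. Hence $\vartheta_3=-\vartheta_1$ and $\vartheta_4=-\vartheta_2$, so
$$Z=\big(e^{\vartheta_2\mathbf j}e^{\vartheta_1\mathbf i}\big)^2.$$
The jumps of $\omega_k$ in $E_l$ are $2\ell$ apart. Of two adjacent open intervals of length $\ell$, at least one therefore contains no jump. Thus $|\vartheta_1|=\pi/2$ or $|\vartheta_2|=\pi/2$. The unit quaternion $e^{\vartheta_2\mathbf j}e^{\vartheta_1\mathbf i}$ has real part $\cos\vartheta_1\cos\vartheta_2=0$, so its square is $-1$. This proves (19).

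Since $|\widetilde\Psi'|=|\Psi'|$, it follows that for every $t$ and almost every $s$,
$$|\partial_sv(t,s)|\le|\Psi'(s-t)|+\frac C\ell\|\Psi\|_\infty\mathbf 1_{[s_k,s_k+4\ell]}(s).$$
Together with (16), this gives
$$\|\partial v(t)\|^2\le C\Big(\tau^{-7/4}+\frac1{\ell\tau'}\Big),\qquad\|Q_kv(t)\|^2\le\frac C{\ell\tau'}.\tag{20}$$

*Step 6: the curves.* Put $y_k(t)=U_{2\tau'}^{-1}v(t)$ for $n_k\le t\le n_{k+1}$. The support of $y_k(t)$ lies in $[t-2\tau',t+2\tau']$. For $t\le n_k+2\tau'$ we have $v(t)=S_t\Psi$, so $y_k(t)=S_t\psi_\tau$ is even supported in $[t-\tau,t+\tau]$. Hence the support always lies in
$$[n_k-\tau_k,\ n_{k+1}+2\tau_{k+1}].$$
This interval meets each $I_{k'}$ with $k'\ne k$ in a null set, so $Vy_k(t)=V_ky_k(t)$.

Now (18) gives (ii), and (20) gives (iii) with
$$\varepsilon_k^2=C\Big(\tau_k^{-7/4}+\frac1{c_k^2\ell_k\tau_{k+1}}\Big).$$
These numbers do not depend on $k_0$. By (13) and $\tau_{k+1}\le2\tau_k^{3/2}$, we have $\sum\tau_{k+1}\varepsilon_k^2<\infty$.

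Finally, $y_k(n_k)=S_{n_k}U_\tau^{-1}(h_\tau,h_\tau)$. Since $n_{k+1}\ge s_k+4\ell$, formulas (19) and (17) give
$$y_k(n_{k+1})=S_{n_{k+1}}U_{\tau'}^{-1}(\tilde h,\tilde h).$$
As $\|(\chi_\tau,\chi_\tau)\|=1$, statement (iv) follows from (14) and (17). ∎

**Verification of Example 1.** Take $V$, $b_n$ and $y_k$ from Lemma 7, with $k_0$ to be fixed below. In each case we specify $L_1,L_2$ and two sequences $a_n,\tilde a_n\in\mathbb R^2$.

*Case 1.* Let $L_1=2(\partial-V)$, $L_2=2(\partial+V)$ and $a_n=\tilde a_n=\frac14(1+b_n,\,1-b_n)$.

*Case 2.* Let $L_1=\partial-V$, $L_2=\partial+V$, $\tilde a_n=\frac12(1+b_n,\,1-b_n)$, and
$$a_{n,1}=\Big\lfloor\sum_{m\le n}\tilde a_{m,1}\Big\rfloor-\Big\lfloor\sum_{m<n}\tilde a_{m,1}\Big\rfloor,\qquad a_{n,2}=1-a_{n,1}.$$
Each $a_n$ is $(1,0)$ or $(0,1)$. No three consecutive $a_n$ are equal, because $\tilde a_{n,1}\in[\frac13,\frac23]$.

*Case 3.* Let $L_1=4(\partial+V)$, $L_2=-4V$, $\tilde a_n=\frac14(1,\,1+b_n)$, $a_{2n-1}=(\frac12,0)$ and $a_{2n}=(0,\frac12(1+b_{2n}))$.

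In all three cases $L_1,L_2$ are skew-adjoint, and $0$ is their only common zero. Moreover,
$$\tilde a_{n,1}L_1+\tilde a_{n,2}L_2=\partial-b_nV,\qquad\Big|\sum_{m\le n}(\tilde a_{m,i}-a_{m,i})\Big|\le1,\qquad\|L_iy_k(t)\|\le4\varepsilon_k.\tag{21}$$

Put $J_i=(I+L_i)^{-1}$ and $D_i=I-J_i=L_iJ_i$, and consider
$$z_1=y_{k_0}(1),\qquad z_{n+1}=z_n-\sum_{i=1}^2a_{n,i}D_iz_n.$$
This is (5) with $G_i=2D_i$ and $w_n=a_n/2$. The weights are admissible with $\rho=\frac1{12}$, $\theta=\frac12$ and $p=3$. By Lemma 5, we have $\|z_n\|\le1$ and $z_n\rightharpoonup0$, and the numbers $\delta_n=\max_i\|D_iz_n\|$ satisfy $\sum\delta_n^2\le C$. Here and below the constants are absolute.

We show that $z_n$ stays correlated with the curves $y_k$. For $z\in H$ and $y$ in the domain of $L_i$, skew-adjointness gives
$$\langle D_iz,y\rangle=-\langle J_iz,L_iy\rangle,\qquad\langle z,L_iy\rangle=-\langle D_iz,y\rangle+\langle D_iz,L_iy\rangle.\tag{22}$$
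Fix $k$, write $y=y_k$, and put $Y_{n,i}=\langle D_iz_n,y(n)\rangle$ for $n_k\le n\le n_{k+1}$. We have $\|z_{n+1}-z_n\|\le\delta_n$ and $\|y'\|\le\varepsilon_k$. The first identity in (22) therefore yields
$$|Y_{n,i}|\le C\varepsilon_k,\qquad|Y_{n+1,i}-Y_{n,i}|\le C\varepsilon_k\delta_n.\tag{23}$$
By Lemma 7(ii), (21) and the second identity in (22),
$$\langle z_n,y(n+1)-y(n)\rangle=-\sum_i\tilde a_{n,i}\int_n^{n+1}\langle z_n,L_iy(t)\rangle\,dt=\sum_i\tilde a_{n,i}Y_{n,i}+O(\varepsilon_k\delta_n).$$
Hence
$$\langle z_{n+1},y(n+1)\rangle-\langle z_n,y(n)\rangle=\sum_i(\tilde a_{n,i}-a_{n,i})Y_{n,i}+O(\varepsilon_k\delta_n).$$
Sum this over $n_k\le n<n_{k+1}$, using (3), (21) and (23). Together with Lemma 7(iv), this shows that $\Gamma_k=\langle z_{n_k},y_k(n_k)\rangle$ satisfies
$$|\Gamma_{k+1}-\Gamma_k|\le C\varepsilon_k+C\varepsilon_k\sum_{n_k\le n<n_{k+1}}\delta_n+4\tau_k^{-1/8}.$$
Since $n_{k+1}-n_k=6\tau_{k+1}$ and $\sum\delta_n^2\le C$, the Cauchy-Schwarz inequality gives
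$$\sum_{k\ge k_0}|\Gamma_{k+1}-\Gamma_k|\le C\sum_{k\ge k_0}\big(\varepsilon_k+\tau_k^{-1/8}\big)+C\Big(\sum_{k\ge k_0}\tau_{k+1}\varepsilon_k^2\Big)^{1/2}.$$
As $\varepsilon_k=O(\tau_{k+1}^{-1/2})$, the right side tends to $0$ when $k_0\to\infty$. At the same time $\Gamma_{k_0}=\|y_{k_0}(1)\|^2$ tends to $1$. We fix $k_0$ so large that $\Gamma_k\ge\frac12$ for all $k\ge k_0$. Then $\|z_{n_k}\|\ge\frac12$, and since $\|z_n\|$ is nonincreasing,
$$z_n\rightharpoonup0\qquad\text{and}\qquad\|z_n\|\ge\tfrac12\quad\text{for all }n.$$

It remains to identify the iterates. Take $x_1=z_1$ and put $\pi_n=\prod_{m<n}(1-\phi_m)$, which has a positive limit.

- In Case 1, let $\alpha_n=2a_n$. Then $r_n=0$ and $x_n=\pi_nz_n$. The weights have the stated properties by Lemma 7(i).
- In Case 2, $z_{n+1}=J_{i(n)}z_n$, where $i(n)$ is the index with $a_{n,i(n)}=1$. This order has discrepancy $O(K)$ by Lemma 7(i) and (21).
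- In Case 3, define recursively $\eta_n=(0.9/a_{2n,2}-1)\|r_n\|^2$ if $r_n\ne0$, and $\eta_n=1$ otherwise. Then (4) gives $\xi_nr_n=a_{2n,2}r_n$, so $x_n=\pi_nz_{2n-1}$. Since $a_{2n,2}\in[\frac13,\frac23]$ and $\|r_n\|\le1$, we have $\eta_n\in(0,2)$.

In each case the iterates converge to $0$ weakly but not strongly. ∎

**Remark 3.** Unbounded data can be avoided. Replace each $L_i$ by the zero operator, and take the bounded linear $1$-ism map $I-J_i$ as the corresponding forward operator. With $\lambda=1$ the forward-backward maps, and hence the iterates, are unchanged.
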